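# Optimal Approximation with $n$ Linear Pieces in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a function of $d$ variables can be approximated by a ReLU network whose output has $n$ linear pieces. For smooth convex targets, the classical theory of convex cells gives the order $n^{-2/d}$. We show that the optimal order is $1/n$ in every dimension $d\ge2$, and that it is attained for all Lipschitz functions. When pieces are counted as distinct affine functions, the worst-case error on the unit ball is $\Theta(d/n)$ with absolute constants, and the paraboloid is a hardest target. For $d\ge3$ the order $1/n$ persists when every connected linear region is counted separately: $O(d^4/\varepsilon)$ regions give accuracy $\varepsilon$. Finally, we classify the non-affine $C^3$ functions of two variables. Their optimal errors have order $1/n$, $1/(n\log n)$ or $1/n^2$, according to the sign of the Hessian determinant.

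## 1 Introduction

A ReLU network computes a continuous piecewise linear function, and the number of its linear pieces is a standard measure of expressive power [2, 3]. Many lower bounds for networks rest on the fact that an accurate approximation needs many pieces [4, 5].

Liu and Liang [1] asked for the smallest error that can be achieved with a given number of pieces, independently of any particular construction. They answered this for convex functions of one variable, where the error has order $n^{-2}$. They left open both non-convex targets and higher-dimensional inputs.

One expects the answer $n^{-2/d}$ for smooth functions of $d$ variables, and $n^{-1/d}$ for Lipschitz functions, because an affine function seems useful only near one point. However, the set on which an affine function is $\varepsilon$-close to the target is typically a thin shell around a whole hypersurface. A network can use a substantial part of this shell, since its linear regions need not be convex. We show that this removes the dimension from the exponent. Our contributions are the following.

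1. Every 1-Lipschitz function on the unit ball can be approximated within $\varepsilon$ using $O(d/\varepsilon)$ distinct affine pieces. For $|x|^2/2$, $\Omega(d/\varepsilon)$ pieces are necessary. Both constants are absolute (Theorem 1).
2. The order $1/n$ is exact for each smooth function whose Hessian somewhere has two eigenvalues of the same sign (Theorem 2).
3. For $d\ge3$, every 1-Lipschitz function on the unit ball is within $\varepsilon$ of a network with $O(d^4/\varepsilon)$ connected open linear regions in all of $\mathbb R^d$ (Theorem 3). The number of linear regions therefore suffers no curse of dimensionality.
4. In two variables we find the optimal order for every $C^3$ function. Saddles, including the product $x_1x_2$, gain exactly one logarithm (Theorem 4). For the paraboloid we also find the asymptotic constant (Theorem 5).

Section 1.1 reviews earlier results and Section 2 fixes notation. Section 3 treats distinct affine pieces, Section 4 connected regions, and Section 5 functions of two variables. Section 6 lists what remains open.

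### 1.1 Related work

Optimal approximation with convex cells is well understood. Gruber [6] found the exact $n^{-2/d}$ asymptotics for approximating smooth convex hypersurfaces by polytopes. Optimal triangulations for quadratic surfaces were studied in [7, 8], and recently for the product in [9]. For saddles, these works improve the constant in the order $1/n$. Our results concern all continuous piecewise linear functions, for which the orders themselves are different.

Linear regions were introduced as maximal connected sets of linearity [2]. Their difference from the convex activation regions is discussed in [10]. Chen, Garudadri and Rao [11] bound network size in terms of the number of regions or of distinct affine functions. Zanotti [12] shows that $n$ affine functions produce $O(n^{d+1})$ regions and can produce $n^{d+1-o(1)}$. These papers concern exact representation. We know of no earlier determination of the optimal multivariate approximation error under either count.

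Several ingredients have classical sources. Lemma 1 is the lattice argument of Kakutani and Stone [13], which also underlies max-min representations [14]. We use Kashin's theorem [15] much as it is used in vector quantization [16]. The path in Lemma 2 stays on every hyperplane it meets, like the walk of Lovett and Meka [17]. The exhaustion in Lemma 6 is inspired by Bohr's construction in the differentiation of integrals [18].

## 2 Preliminaries

The functions computed by ReLU networks are exactly the continuous piecewise linear (CPL) functions $g:\mathbb R^d\to\mathbb R$, and $\lceil\log_2(d+1)\rceil$ hidden layers suffice [3]. We therefore work directly with CPL functions. We use the two counts compared in [12].

- A *piece* of $g$ is an affine function that agrees with $g$ on a nonempty open set. At every point, $g$ takes the value of one of its pieces.
- A *region* of $g$ is a maximal connected open subset of $\mathbb R^d$ on which $g$ is affine.

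Let $\Omega$ be a compact convex set with nonempty interior, and let $f\in C(\Omega)$. Among all CPL functions $g$ with $\max_\Omega|f-g|\le\varepsilon$, let $N_p(f,\varepsilon)$ be the least number of pieces and $N_r(f,\varepsilon)$ the least number of regions. Clearly $N_p\le N_r$. Inverting these functions gives the optimal error for a budget $n$.

We write $|\cdot|$ for the Euclidean norm and $B^d$ for the closed unit ball. Lipschitz functions are extended to $\mathbb R^d$ with the same Lipschitz constant when necessary.

## 3 Optimal Approximation of Multivariate Functions

### 3.1 The optimal number of linear pieces

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for $d\ge2$ and $0<\varepsilon\le1/160$, every 1-Lipschitz function $f$ on $B^d$ satisfies*
$$N_p(f,\varepsilon)\le Cd/\varepsilon ,$$
*and the 1-Lipschitz convex function $q(x)=|x|^2/2$ on $B^d$ satisfies*
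$$N_p(q,\varepsilon)\ge cd/\varepsilon .$$

Thus the worst-case error with $n$ pieces is $\Theta(d/n)$ once $n/d$ exceeds an absolute constant. The proof uses one lemma for each bound.

**Lemma 1** (two-point condition). *Let $\mathcal L$ be a finite set of affine functions. Suppose that for all $x,x'\in\Omega$ some $\ell\in\mathcal L$ satisfies*
$$\ell(x)\ge f(x)-\varepsilon,\qquad \ell(x')\le f(x')+\varepsilon. \tag{3.1}$$
*Then $N_p(f,\varepsilon)\le\#\mathcal L$.*

*Proof.* Let $g_x=\min\{\ell\in\mathcal L:\ell(x)\ge f(x)-\varepsilon\}$. Then $g_x(x)\ge f(x)-\varepsilon$, and $g_x\le f+\varepsilon$ on $\Omega$ by (3.1). Only finitely many functions $g_x$ occur. Their maximum is the required approximation. □

A *cell* of a hyperplane arrangement is a component of the complement of the hyperplanes. The next lemma shows that, with few hyperplanes, some cell crosses a thin spherical shell.

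**Lemma 2.** *Let $D\ge3$ and $0<T\le1/4$. Every arrangement of $n\le D/(1200T)$ hyperplanes in $\mathbb R^D$ has a cell whose closure contains points $z^+,z^-$ with*
$$|z^\pm|^2=1\pm T,\qquad z^\pm_D\le 1/4 .$$

*Proof.* Choose $z$ uniformly on the unit sphere. Almost surely it lies in a cell. Fix $\varsigma\in\{1,-1\}$. We construct a path $z(\tau)$, $0\le\tau\le T$, with $z(0)=z$ and $|z(\tau)|^2=1+\varsigma\tau$.

*The path.* At stage $k$ the path moves in an affine subspace $F_k$ of codimension $k$, starting with $F_0=\mathbb R^D$. Let $c_k$ be the point of $F_k$ nearest the origin. During this stage,
$$z(\tau)=c_k+r_k(\tau)\theta_k,\qquad r_k(\tau)=\big(1+\varsigma\tau-|c_k|^2\big)^{1/2},$$
where the unit vector $\theta_k$ is determined by the position at the start of the stage. When the path meets a hyperplane $H$ that does not contain $F_k$, set $F_{k+1}=F_k\cap H$. Ties are broken in a fixed order, and stages of length zero are allowed.

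Put $K=\lceil D/4\rceil$. We stop and declare failure as soon as $k=K$ or $|c_k|^2>1/2$. Before failure, $1/4\le r_k^2\le5/4$, so the speed $1/(2r_k)$ is at most 1. The path never leaves a hyperplane that it has met. Hence it stays in the closure of the initial cell.

*Probability of one sequence.* Fix a possible sequence of the first $k$ hyperplanes, where $1\le k\le K$ and $|c_{k-1}|^2\le1/2$. It determines orthonormal vectors $u_j$ and numbers $b_j\ge0$ such that
$$F_j=\{w\in F_{j-1}:\langle u_j,w\rangle=b_j\},\qquad |c_k|^2=b_1^2+\dots+b_k^2 .$$
If the path follows this sequence, then $\theta_{j-1}$ is the normalized projection of $z$ onto $\{u_1,\dots,u_{j-1}\}^\perp$. Use this formula to define $s_j=\langle u_j,\theta_{j-1}\rangle$ for almost every $z$, whether or not the sequence is followed.

By rotation invariance, $s_1,\dots,s_k$ are independent. The variable $s_j$ is distributed as one coordinate of a uniform unit vector in dimension $D_j=D-j+1\ge\max(3,3D/4)$. Its density $\psi_j$ is at most $\sqrt D(1-s^2)^{(D_j-3)/2}$ on $[-1,1]$. Thus, for $s\ge0$,
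$$s\psi_j(s)\le e^{3/2}\sqrt D\,s\,e^{-3Ds^2/8}\le 6e^{-Ds^2/4}. \tag{3.2}$$

If the path follows the sequence, there are times $0\le\tau_1\le\dots\le\tau_k\le T$ with $s_j=b_j/r_{j-1}(\tau_j)$. Under this substitution,
$$\Big|\frac{ds_j}{d\tau_j}\Big|=\frac{s_j}{2r_{j-1}^2}\le2s_j,\qquad s_j^2\ge\frac45b_j^2 .$$
(If some $b_j=0$, the event has probability zero.) Integrating (3.2) over the simplex of times, the probability of the sequence is at most
$$\frac{(12T)^k}{k!}\,e^{-D|c_k|^2/5}. \tag{3.3}$$

*Probability of failure.* There are at most $n^k$ sequences of length $k$. Put $\lambda=12nT\le D/100$. By (3.3), failure has probability at most
$$\frac{\lambda^K}{K!}+(e^\lambda-1)e^{-D/10}\le\Big(\frac{4e}{100}\Big)^K+\frac D{100}e^{-0.09D}<\frac15 .$$
With probability at least $1/2-2/5>0$, we have $z_D\le0$ and the paths for both signs succeed. Each has length at most $T$, so their endpoints are the required points. □

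***Proof of Theorem 1. Upper bound.*** Assume $f(0)=0$. Kashin's theorem [15] gives an absolute constant $\kappa\in(0,1]$ and vectors $u_1,\dots,u_{2d}\in\mathbb R^d$ such that, for all $x$,
$$\frac1{2d}\sum_i\langle u_i,x\rangle^2=|x|^2,\qquad \frac1{2d}\sum_i|\langle u_i,x\rangle|\ge\kappa|x| .$$
For a unit vector $v$, the Cauchy–Schwarz inequality shows that at least a fraction $\kappa^2/4$ of the indices satisfy $|\langle u_i,v\rangle|\ge\kappa/2$. For $x\in B^d$, at most a fraction $\kappa^2/9$ satisfy $|\langle u_i,x\rangle|>3/\kappa$.

Consequently, for any $x,x'\in B^d$, one of the $4d$ vectors $a=\pm2u_i/\kappa$ satisfies
$$\langle a,x'-x\rangle\le-|x'-x|,\qquad|\langle a,x\rangle|\le6/\kappa^2 .$$
Let $\mathcal L$ consist of the functions $\langle a,\cdot\rangle+k\varepsilon$, with $a$ one of these vectors, $k\in\mathbb Z$ and $|k|\varepsilon\le6/\kappa^2+2$. Then $\#\mathcal L\le Cd/\varepsilon$. Given $x,x'$, choose $a$ as above and then $k$ so that $|\ell(x)-f(x)|\le\varepsilon$. We obtain
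$$\ell(x')\le f(x)+\varepsilon-|x'-x|\le f(x')+\varepsilon ,$$
and Lemma 1 applies.

***Lower bound.*** Suppose $q$ has an $\varepsilon$-approximation with $n$ pieces. Rescaling gives a function $g$ with $n$ pieces and $\big|g(x)-|x|^2\big|\le8\varepsilon$ on $2B^d$. Put $D=d+1$ and $T=40\varepsilon$, and suppose that $n\le D/(1200T)$.

For $w=(w',w_D)$ with $w_D<1$, define
$$x=\frac{w'}{1-w_D},\qquad y=\frac{1+w_D}{1-w_D},\qquad\text{so that}\qquad|x|^2-y=\frac{|w|^2-1}{(1-w_D)^2}. \tag{3.4}$$
For each piece $\ell$, the expression $(1-w_D)(y-\ell(x))$ is an affine function of $w$ that is not identically zero. Apply Lemma 2 to the nonempty zero sets of these functions.

At $z^\pm$ we have $|x|<2$ and $(1-w_D)^2<5$. Move both points slightly into the open cell. By (3.4), their images satisfy
$$y^+<|x^+|^2-8\varepsilon\le g(x^+),\qquad y^->|x^-|^2+8\varepsilon\ge g(x^-).$$
The segment joining $(x^+,y^+)$ to $(x^-,y^-)$ therefore meets the graph of $g$, and hence the graph of some piece. But for every piece, $y-\ell(x)$ has the same nonzero sign at both ends. This contradiction gives $n>d/(48000\varepsilon)$. □

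**Remark.** A convex set on which $q$ is within $\varepsilon$ of an affine function has diameter at most $4\sqrt\varepsilon$. A convex approximation of $q$ thus needs at least $(16\varepsilon)^{-d/2}$ pieces. For $d\ge3$ and small $\varepsilon$, the optimal approximations of this convex function are therefore not convex. If the dependence on $d$ is ignored, the upper bound in Theorem 1 is elementary: round the nodal values of a linear interpolant on a uniform simplicial mesh of size $\varepsilon$ to multiples of $\varepsilon$. That approximation can still have on the order of $\varepsilon^{-d}$ regions.

### 3.2 Approximation rate of individual functions

**Theorem 2.** *Let $d\ge2$ and let $f$ be Lipschitz on $\Omega$. Suppose that $f$ is $C^2$ near an interior point at which its Hessian has two positive or two negative eigenvalues. Then $N_p(f,\varepsilon)=\Theta(1/\varepsilon)$ as $\varepsilon\to0$. If $d\ge3$, then also $N_r(f,\varepsilon)=\Theta(1/\varepsilon)$.*

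The hypothesis on the Hessian holds at every point where it has rank at least three.

***Proof.*** The upper bounds follow by rescaling from Theorem 1 and from Theorem 3 below.

For the lower bound, change the sign of $f$ if necessary. Choose a closed two-dimensional disc $U\subset\Omega$ on which the restriction of $f$ has Hessian at least $\lambda I$, with $\lambda>0$. Let $\ell$ be affine, put $\varphi=f-\ell$, and use polar coordinates about a minimum point of $\varphi$ on $U$. Along each ray in $U$ we have $\partial_r\varphi\ge\lambda r$, so
$$\int_{\{|\varphi|\le\varepsilon\}}r\,dr\le\frac1\lambda\int_{\{|\varphi|\le\varepsilon\}}\partial_r\varphi\,dr\le\frac{2\varepsilon}\lambda .$$
Hence $\{x\in U:|f-\ell|\le\varepsilon\}$ has area at most $4\pi\varepsilon/\lambda$. As $\ell$ ranges over the pieces of an $\varepsilon$-approximation, these sets cover $U$. □

## 4 ReLU networks that achieve the optimal rate with connected regions

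**Theorem 3.** *There is an absolute constant $C$ such that, for $d\ge3$, $0<\varepsilon\le1$ and every 1-Lipschitz function $f$ on $B^d$,*
$$N_r(f,\varepsilon)\le Cd^4/\varepsilon .$$

The plan is as follows. Adding a linear function makes $f$ monotone, and rounding then gives a staircase with connected level sets. Its vertical faces lie in few hyperplanes, but they have many components. We raise the staircase along a system of rods and bars whose sides join all vertical faces in each hyperplane. The rods overlap enough to be connected, but too little to sever one another's sides. Finally, we tilt the vertical faces slightly.

### 4.1 From step functions to ReLU networks

Let $h_1,\dots,h_N$ be affine functions, and call their zero sets *walls*. Assume *general position*: the gradients of the $h_i$ that vanish at any one point are linearly independent. For finitely many positive integers $c_\alpha$ and polyhedra $P_\alpha=\{h_i>0\text{ for all }i\in I_\alpha\}$, put
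$$s=\max_\alpha c_\alpha\mathbf 1_{P_\alpha},\qquad g_M=\max\Big(0,\ \max_\alpha\min\big(c_\alpha,\ \min_{i\in I_\alpha}Mh_i\big)\Big). \tag{4.1}$$

A *floor* of $s$ is a component of the set of points near which $s$ is almost everywhere constant. On a wall $W=\{h_i=0\}$, let $s^-\le s^+$ be the limits of $s$ from the sides $h_i<0$ and $h_i>0$. A *riser* on $W$ is a component of the set of points of $W\times\mathbb R$ near which $s^-(x)<y<s^+(x)$ holds almost everywhere.

**Lemma 3.** *For large $M$, the number of regions of $g_M$ is at most the total number of floors and risers of $s$.*

*Proof.* Let $H=\max c_\alpha$. For $t\ge0$, consider the arrangement in $\mathbb R^{d+1}$ defined by the functions $h_i(x)-ty$ and $y-k$, where $k=0,\dots,H$. We claim that the sign vectors realized in $0\le y\le H$ are the same for all sufficiently small $t\ge0$.

A sign vector realized at $t=0$ persists, because general position lets us keep $y$ fixed and move $x$ slightly. Conversely, suppose that a sign vector is realized along a sequence $t\to0$. The right-hand sides for which a system of weak linear inequalities is solvable form a closed set. So some $x$ satisfies the sign conditions on the $h_i$ at $t=0$, with strict inequalities weakened. General position lets us move $x$ so that they hold exactly. At $t=0$ the conditions on $y$ are independent of those on $x$. This proves the claim.

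Now consider the statement: "$y<0$, or for some $\alpha$ we have $y<c_\alpha$ and $h_i(x)>ty$ for all $i\in I_\alpha$." It depends only on the sign vector. It describes $y<s(x)$ when $t=0$, and $y<g_M(x)$ when $t=1/M$.

Take the $d$-dimensional faces of the arrangement across which the statement changes its truth value. Join two of them if they lie in the same hyperplane and their sign vectors differ in one place. By the claim, the resulting graph is the same for $t=0$ and $t=1/M$. For $t=0$ its components correspond to the floors and risers, since sets of codimension two do not affect connectedness. For $t=1/M$ each component projects into one region of $g_M$, and these projections together are dense in $\mathbb R^d$. □

**Lemma 4.** *Let $A\subset\mathbb R^k$ be open and connected, and let $I$ be an open interval. Consider finitely many closed convex sets in $\mathbb R^k\times I$ whose projections to $I$ are disjoint compact intervals. If none of their projections to $\mathbb R^k$ covers $A$, then removing them from $A\times I$ leaves a connected set.*

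*Proof.* By convexity, each remaining point can move parallel to $I$ to a slice $A\times\{t\}$ that misses all the sets. Free slices on the two sides of any one set are joined by a segment parallel to $I$ that misses it. □

### 4.2 The construction

**The staircase.** Assume $f(0)=0$. Write the original variable as $\xi=\delta x-(1,\dots,1)$, where $\delta=\varepsilon/(8d)$. On $B^d$ we then have $0\le x_i\le16d/\varepsilon$. Put
$$\varphi(x)=\frac1\varepsilon\Big(f(\xi)-2\sum_i\xi_i+3d\Big),$$
which is nonnegative when $\xi\in B^d$.

Divide the orthant $O=(-2,\infty)^d$ into *blocks* $Q_z=4z+(-2,2)^d$, $z\in\mathbb Z_{\ge0}^d$. Set $F(z)=\varphi(4z)$ and $G(z)=\max(0,\lfloor F(z)\rfloor)$. The Lipschitz condition gives
$$\frac1{2d}\le F(z)-F(z+e_j)\le\frac3{2d}\le\frac12,\qquad F(0)\le\frac{6d}\varepsilon,\qquad|\varphi-F(z)|\le1\ \text{ on }\overline{Q_z}. \tag{4.2}$$
Thus $G(z)-G(z+e_j)\in\{0,1\}$. Also $G(z)=0$ as soon as some $z_i\ge m:=\lceil12d^2/\varepsilon\rceil$.

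Every nonempty level set of $G$ is connected in the lattice. For level zero this holds because the set is upward closed. For level $k\ge1$, start from a point off the first axis. If $F(z)<k+1/2$, decrease a positive coordinate $z_j$ with $j\ge2$; otherwise increase $z_1$. By (4.2), these moves stay in the level set and eventually reach the first axis. On that axis the level set is an interval.

**The rods.** Indices are taken modulo $d$. Choose numbers $a_{ji}^\pm\in(0.9,0.91)$ and define
$$R_j=\big\{x:\ x_{j-1}<2,\ \ \pm x_i+a^\pm_{ji}<x_{j-1}\ \text{ for both signs and all }i\notin\{j-1,j\}\big\}.$$
This is a prism parallel to $e_j$. It has one *base* facet, in $x_{j-1}=2$, and $2(d-2)$ *slanted* facets. The *$j$-rods* are the sets $(R_j+4z)\cap O$ with $z\in\{0,\dots,m\}^d$. Let $\Sigma$ be the union of all rods. We record three properties.

**(R1)** On $\overline{R_j}$ we have $0.9<x_{j-1}\le2$, and $|x_i|<x_{j-1}-0.9\le1.1$ for $i\notin\{j-1,j\}$. Hence two closed rods can meet only if they pass through a common block.

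**(R2)** If $i\notin\{j-1,j,j+1\}$, then $\overline{R_i}\cap\overline{R_j}=\emptyset$, since a common point would satisfy $x_{i-1}<x_{j-1}<x_{i-1}$. The rods $R_j$ and $R_{j+1}$ share the point $e_{j-1}+1.95e_j$. By (R1), on $\overline{R_j}\cap\overline{R_{j+1}}$ we have
$$0.9<x_{j-1}<1.1,\qquad1.8<x_j\le2,\qquad|x_{j+1}|<0.2. \tag{4.3}$$
This uses $d\ge3$, so that the three indices are distinct.

**(R3)** The set $Q_0\setminus\overline{R_j}$ is star-shaped about $0$, because it is the part of $Q_0$ in a union of half-spaces containing $0$. The same therefore holds after removing several of the $\overline{R_j}$.

The *main walls* are the hyperplanes containing rod facets. They consist of the block walls $x_j=4k+2$, $0\le k\le m$, and slanted walls of the form $x_{j-1}\mp x_i=a_{ji}^\pm+4k$ with $|k|\le2m$. Their number is
$$w=O(d^2m)=O(d^4/\varepsilon). \tag{4.4}$$

**The bars.** Let $W=\{h=0\}$ be a main wall containing facets of $j$-rods, with $h$ having integer gradient and $h>0$ on those rods. Attach to it the *bar*
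$$B_W=\Big\{x\in O:\ 0<h(x)<\eta,\quad t<x_j<t',\quad\sum_{i\ne j}x_i<\lambda\Big\}.$$
Each bar has its own parameters. We take $5md<\lambda<5md+1$, and we take the intervals $[t,t']$ pairwise disjoint and beyond $6md$. We take $\eta$ so small that the slab $0\le h\le\eta$ contains no entire rod facet except those in $W$.

The facet of $B_W$ in $W$ crosses every rod facet in $W$. The closure of $B_W$ in $O$ lies in
$$V_j=\{x\in O:\ x_j>6md,\ \ x_i<6md\text{ for }i\ne j\}.$$
In $V_j$ we have $G=0$, and only $j$-rods and their bars occur.

**The step function.** Off the walls, define
$$s=\begin{cases}0&\text{outside }O,\\5&\text{on the bars},\\1+G(z)+2\cdot\mathbf 1_\Sigma&\text{on the rest of }Q_z.\end{cases}$$
Since $G$ is monotone, $s$ has the form (4.1) with the following polyhedra:

- $O$ with height 1, the rods with height 3, and the bars with height 5;
- the boxes $\{x\in O:x_i<4z_i+2\text{ for all }i\}$ with height $1+G(z)$, for $z\in\{0,\dots,m\}^d$;
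- the intersections of these boxes with rods, with height $3+G(z)$.

All walls have integer normals. Choose the $a^\pm_{ji}$ and the bar parameters so that, together with 1, they are linearly independent over $\mathbb Q$. This gives general position. Indeed, a rational dependence among the normals of concurrent walls is also a dependence among their offsets. Walls involving the same chosen number are parallel, so each chosen number occurs in at most one of these offsets. The dependence can therefore involve only coordinate walls with integer offsets, and concurrent walls of that kind have independent normals.

### 4.3 Approximation error and number of regions

***Proof of Theorem 3. Error.*** Let $x\in4z+[-2,2)^d$ correspond to a point of $B^d$. It lies in no bar, so $g_M(x)\le G(z)+3$. For large $M$, the box indexed by $z'=z+(1,\dots,1)$ gives $g_M(x)\ge1+G(z')\ge G(z)-1$. Also $|G(z)-\varphi(x)|\le2$, by (4.2) and $\varphi(x)\ge0$. Hence
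$$\varepsilon g_M(x)+2\sum_i\xi_i-3d$$
approximates $f$ within $5\varepsilon$. It has as many regions as $g_M$. By Lemma 3, it remains to count floors and risers.

***Floors.*** First ignore the bars. In each block, the complement of the closed rods is connected by (R3). These complements in $Q_z$ and $Q_{z+e_j}$ join near the point whose coordinates relative to $4z$ are $x_j=2$ and $x_i=-1.5$ for $i\neq j$. By (R1), that point lies in no closed rod. So, for each level of $G$, the part outside $\Sigma$ lies in one floor.

The rods within a block have connected union by (R2), and the $j$-rod joins $Q_z$ to $Q_{z+e_j}$. Every positive level of $G$ lies in $\{0,\dots,m\}^d$, where all $d$ rods are present. The part of level zero in this cube is upward closed and hence connected. The remaining parts of the rods are attached to it. So, for each level, the part inside $\Sigma$ also lies in one floor.

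The bars disconnect none of these sets. In $V_j$, each rod is a prism, and so is the complement of the closed rods. The cross-section of that complement is a box of dimension $d-1\ge2$ minus finitely many disjoint compact convex sets, and is connected. No bar covers any of these cross-sections. By Lemma 4 each prism remains connected, so paths can be rerouted around the bars.

Adding the tops of the bars and the exterior of $O$, there are at most $2(G(0)+1)+w+1$ floors.

***Risers on the other walls.*** Across a wall of $O$, the function $s$ jumps only on the corresponding facet of $O$, where $s^-=0$ and $s^+\ge1$. This gives one riser. On a facet of a bar we have $s^+=5$ and $s^-\le3$. Since the facet is convex, everything above it lies in one riser. In particular, each of the four new walls of a bar carries at most one riser.

***Risers on a main wall $W$.*** We show that there is exactly one. A *strip* is a relatively open rod facet in $W$, with the closures of all other rods and of all bars except $B_W$ removed.

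Each strip is connected, by Lemma 4. To check the hypotheses, use coordinates centred on the rod's blocks. By (R2) and (4.3), other rods meet a $j$-rod only in convex sets of two kinds:

- sets with $x_j\in(1.8,2]+4\mathbb Z$ and $x_{j-1}<1.1$;
- sets with $x_j\in(-0.2,0.2)+4\mathbb Z$, $x_{j-1}>1.8$ and $x_{j-2}>0.9$.

These sets and the bars occupy disjoint intervals of $x_j$. Each slanted facet contains an axial line with $x_{j-1}=1.5$. The base facet contains one with $x_{j-1}=2$ and $x_{j-2}=0$. These lines miss both kinds of sets. No removed bar covers the cross-section of the facet, by the choice of $\eta$.

Along a strip of a rod in block $Q_z$, the interval $(s^-,s^+)$ contains $(G(z)+1,G(z)+3)$. These intervals overlap for consecutive blocks. Hence everything above one strip lies in one riser. Every strip crosses the facet of $B_W$ in $W$, so all strips of $W$ and that facet belong to the same riser.

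The only other jumps across $W$ occur on block facets where $G$ drops. Let $S$ be the open facet between $Q_z$ and $Q_{z+e_j}$, with $G(z)=\gamma$ and $G(z+e_j)=\gamma-1$. Both blocks contain all $d$ rods. Let $X\subset S$ be the cross-section of the $j$-rod. Let $Y\subset S$ be the part of the base facet of the $(j+1)$-rod of $Q_z$. No other closed rod meets $S$, so
$$s^-=\gamma+2\cdot\mathbf 1_X,\qquad s^+=\gamma+1+2\cdot\mathbf 1_{X\cup Y}.$$
Up to boundaries, the set $\{s^-<y<s^+\}$ above $S$ is the union of
$$(S\setminus\overline X)\times(\gamma,\gamma+1),\qquad(Y\setminus\overline X)\times(\gamma,\gamma+3),\qquad(X\cup Y)\times(\gamma+2,\gamma+3).$$
The first set is connected, because $S\setminus\overline X$ is star-shaped as in (R3). The third is connected, because the convex sets $X$ and $Y$ share the point $4z+e_{j-1}+2e_j$. The second is nonempty, lies above a strip, and overlaps the other two. So no further riser arises.

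There are therefore at most $5w+d$ risers. By (4.2), (4.4) and Lemma 3, $g_M$ has $O(d^4/\varepsilon)$ regions. Replacing $\varepsilon$ by $\varepsilon/5$ finishes the proof. □

**Remark.** Theorem 3 does not produce small networks. For Lipschitz functions, the size must in general still grow like a power of $1/\varepsilon$ with exponent proportional to $d$ [4]. The theorem shows that the number of linear regions of the output cannot detect this cost.

## 5 Optimal approximation of bivariate functions

### 5.1 Classification of approximation rates

**Theorem 4.** *Let $\Omega\subset\mathbb R^2$ be a convex polygon. Let $f$ be $C^3$ near $\Omega$ and not affine on $\Omega$. As $\varepsilon\to0$:*

1. *If $\det\nabla^2f>0$ somewhere in $\Omega$, then $N_p(f,\varepsilon)=\Theta(1/\varepsilon)$.*
2. *If $\det\nabla^2f\le0$ on $\Omega$ and is negative somewhere, then $N_p(f,\varepsilon)=\Theta\big(1/(\varepsilon\log(1/\varepsilon))\big)$.*
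3. *If $\det\nabla^2f=0$ throughout $\Omega$, then $N_p(f,\varepsilon)=\Theta(\varepsilon^{-1/2})$.*

The corresponding errors with $n$ pieces have orders $1/n$, $1/(n\log n)$ and $1/n^2$. We first prove a gluing lemma and a covering lemma.

**Lemma 5.** *Suppose that $\Omega$ is covered by finitely many closed convex polygons $P_\alpha$ whose sides lie on $w$ lines. Suppose that $|f-\ell_\alpha|\le\varepsilon$ on $P_\alpha\cap\Omega$, where the $\ell_\alpha$ are drawn from $n$ affine functions. Then $N_p(f,\varepsilon')\le n+2w$ for every $\varepsilon'>\varepsilon$.*

*Proof.* Write $P_\alpha=\{h_i\ge0,\ i\in I_\alpha\}$, where the $h_i$ are signed distances to the lines. Put
$$g=\max_\alpha\min\Big(\ell_\alpha,\ \min_{i\in I_\alpha}\big(\max_\Omega f+Mh_i\big)\Big).$$
The term indexed by $\alpha$ is at least $f-\varepsilon$ on $P_\alpha\cap\Omega$. The compact set $\{x\in\Omega:\ell_\alpha\ge f+\varepsilon'\}$ is disjoint from $P_\alpha$. So, for large $M$, that term is at most $f+\varepsilon'$ throughout $\Omega$. □

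**Lemma 6.** *For $0<\eta\le1/2$, there are $O\big(1/(\eta\log(1/\eta))\big)$ affine functions $\ell$, with gradients in $[0,1]^2$, such that each $(u,v)\in[0,1]^2$ satisfies $|uv-\ell(u,v)|\le\eta$ for one of them.*

*Proof.* Call $\{|u-a||v-b|\le H\}$ a *cross* of height $H$, with centre $(a,b)\in[0,1]^2$. If $H\ge\eta$, all its points are served by the at most $3H/\eta$ affine functions defined by
$$uv-\ell(u,v)=(u-a)(v-b)-k\eta,\qquad k\in\mathbb Z,\quad|k|\eta\le H .$$
Put $\mu=\log_2(1/\eta)$. It suffices to cover the square by crosses of heights at least $\eta$ whose heights sum to $O(1/\mu)$.

*One step.* For an integer $r\ge1$, divide the unit square into $4^r$ equal squares. Each lies in $r+1$ dyadic rectangles of sizes $2^{-i}\times2^{i-r}$, $0\le i\le r$, and their union has area $(1+r/2)2^{-r}$. A cross of height $2^{-r}$ centred in this union contains the small square.

Choose $\lceil2^{r+1}/r\rceil$ centres independently and uniformly. A given small square is contained in none of the crosses with probability at most $1/e$. Hence some choice leaves at most a fraction $1/e$ of the small squares, with total height at most $3/r$. On a square of side $\rho$, the same step works with all heights multiplied by $\rho^2$.

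*Iteration.* At stage $j=0,1,\dots$, apply the step to every remaining square with $r_j=\lfloor\mu2^{-j}/4\rfloor$. Stop at the first $J$ with $r_J=0$. Cover each square still remaining by one cross whose height equals its area.

Since $\sum r_j\le\mu/2$, all squares have area at least $\eta$, and all crosses have height at least $\eta$. The remaining area at stage $j$ is at most $e^{-j}$. So the total height is at most
$$\sum_{j<J}\frac{3e^{-j}}{r_j}+e^{-J}\le\frac{24}\mu\sum_{j\ge0}\Big(\frac2e\Big)^j+\frac4\mu=O(1/\mu).\qquad\square$$

***Proof of Theorem 4.*** Case 1 follows from Theorem 2.

***Case 2, upper bound.*** Cover $\Omega$ by $O(h^{-2})$ squares from a grid of side $h=\varepsilon^{1/3}$. In each square, expand $f$ to second order at a point of $\Omega$. The quadratic term has nonpositive determinant, so it is a product of two linear forms with uniformly bounded coefficients. On the part of the square in $\Omega$ we can therefore write
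$$f=Ah^2uv+\text{affine}+E .$$
Here $A$ depends only on $f$, and $u,v$ are affine functions with values in $[0,1]$ and gradients $O(1/h)$. The remainder satisfies $E=O(h^3)$ and $\nabla E=O(h^2)$.

Apply Lemma 6 with $\eta=h$. Over all squares we obtain $O(1/(\varepsilon\log(1/\varepsilon)))$ affine functions. At each point, one of those belonging to its square has error $O(\varepsilon)$. Moreover, $\nabla(f-\ell)=O(h)$ on the part of that square in $\Omega$.

Refine the grid to side $h/\lceil1/h\rceil\le h^2$. On each fine square, a single one of these functions now has error $O(\varepsilon)$ throughout its intersection with $\Omega$. The fine grid has only $O(\varepsilon^{-2/3})$ lines, so Lemma 5 gives the bound.

***Case 2, lower bound.*** After a rotation, there is a square $U\subset\Omega$ on which $f_{11}\ge\lambda$ and $f_{22}\le-\lambda$, for some $\lambda>0$. Let $\varphi=f-\ell$ with $\ell$ affine. For $x,x'\in U$, integrate the Hessian along the segment between them. The mixed derivatives cancel, giving
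$$\big\langle\nabla\varphi(x)-\nabla\varphi(x'),\ \mathrm{diag}(1,-1)(x-x')\big\rangle\ge\lambda|x-x'|^2 .$$
If $x_0$ minimizes $|\nabla\varphi|$ on $U$, it follows that $|\nabla\varphi(x)|\ge\lambda|x-x_0|/2$.

At each point of $U$ in the annulus $\rho\le|x-x_0|\le2\rho$, one of $|\varphi_1|,|\varphi_2|$ is thus at least $\lambda\rho/4$. On each horizontal line $\varphi$ is convex. So the set where $|\varphi_1|\ge\lambda\rho/4$ and $|\varphi|\le\varepsilon$ has length at most $16\varepsilon/(\lambda\rho)$. The same holds for $\varphi_2$ on vertical lines, by concavity. Hence $\{x\in U:|\varphi|\le\varepsilon\}$ has area at most $128\varepsilon/\lambda$ in the annulus.

Sum over dyadic $\rho\ge\sqrt\varepsilon$ and add the central disc. Each piece serves an area $O(\varepsilon\log(1/\varepsilon))$ of $U$, which gives the bound.

***Case 3, lower bound.*** Choose a segment on which the second derivative of $f$ is bounded away from zero. Each affine function is $\varepsilon$-close to $f$ on a subset of that segment of length $O(\sqrt\varepsilon)$.

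***Case 3, upper bound.*** We use the structure theorem for developable graphs [19]. It states that through each interior point with $\nabla^2f\ne0$ there passes a chord of $\Omega$, called a *ruling*, along which $\nabla f$ is constant and in whose interior $\nabla^2f\neq0$. Distinct rulings do not cross, since their directions span the kernel of the Hessian.

Divide $\partial\Omega$ into $O(\varepsilon^{-1/2})$ half-open straight segments of length at most $\sqrt\varepsilon$. The *type* of a ruling is the pair of segments containing its endpoints. The types are the edges of an outerplanar graph, so there are $O(\varepsilon^{-1/2})$ of them. Rulings of one type are linearly ordered. Cut $\Omega$ along the two extreme chords of each type, taking limits if necessary. These chords do not cross, and they leave $O(\varepsilon^{-1/2})$ convex polygons.

If the interior of a polygon meets no ruling, then $f$ is affine on it. Otherwise the polygon lies between the extreme chords of that ruling's type, and so lies within $\sqrt\varepsilon$ of the ruling. The common tangent plane along the ruling then has error $O(\varepsilon)$ on the polygon. Lemma 5 completes the proof. □

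### 5.2 The asymptotic constant for the paraboloid

**Theorem 5.** *On a convex polygon $\Omega\subset\mathbb R^2$,*
$$\lim_{\varepsilon\to0}\varepsilon\,N_p(|x|^2,\varepsilon)=\frac{\operatorname{area}(\Omega)}{2\pi}.$$

***Proof.*** For affine $\ell$ we have $|x|^2-\ell(x)=|x-a|^2-b$. So $\ell$ is $\varepsilon$-close to $|x|^2$ on a set of area at most $2\pi\varepsilon$. This gives the lower bound.

Fix a small $\theta>0$. By Vitali's covering theorem and compactness, $\Omega$ is covered by finitely many discs of radii at most $\theta^2$ and total area at most $\operatorname{area}(\Omega)+\theta$. A disc with centre $a$ and radius $\rho$ is served by the functions with $b=(2k-1)\varepsilon$, $1\le k\le\lceil\rho^2/(2\varepsilon)\rceil$. Their errors have gradient at most $2\theta^2$ on the disc.

Take a grid of side $\varepsilon/\theta$. To each square meeting $\Omega$, assign a function that serves one of its points in this way. For small $\varepsilon$, its error on the square is at most $(1+3\theta)\varepsilon$. The grid has $O(\theta/\varepsilon)$ lines, so Lemma 5 gives
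$$N_p\big(|x|^2,(1+4\theta)\varepsilon\big)\le\frac{\operatorname{area}(\Omega)+O(\theta)}{2\pi\varepsilon}+O_\theta(1).$$
Let $\varepsilon\to0$ and then $\theta\to0$. □

**Remark.** Convex approximations correspond to coverings by discs of radius $\sqrt{2\varepsilon}$. By Kershner's theorem [20], their constant is $\operatorname{area}(\Omega)/\sqrt{27}$, which is larger. So even in two variables, the optimal approximations of the paraboloid are not convex for small $\varepsilon$.

## 6 Conclusion

For Lipschitz functions in any dimension $d\ge2$, the optimal error with $n$ affine pieces is $\Theta(d/n)$. For $d\ge3$, the order $1/n$ also holds with $n$ connected linear regions. In two variables, the sign of the Hessian determinant decides among three rates.

Two questions remain open. For connected regions, the factor multiplying $1/n$ lies between constant multiples of $d$ and $d^4$, and we have not determined its growth. For $d\ge3$, we have not classified the smooth functions excluded by Theorem 2, whose Hessians everywhere have at most one eigenvalue of each sign.
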